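# The Ripple–Noise Trade-Off of Capacitor Voltage Observers for Multi-Cell Converters under Constant-Duty PWM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the best accuracy with which the capacitor voltages of a $p$-cell converter can be estimated from the load current is determined up to constant factors. Each cell receives one pulse per period, with a common fixed duty ratio $D$ and an arbitrary fixed phase. The sensor noise and an unmeasured stray current share a common bound. Suppose that $1/p\le D\le 1-1/p$ and that the normalized output ripple may not exceed $r$, where $r\ge p^{-2}$. Then the least worst-case noise gain, over all observers and all phases, has the order $p+1/\Delta$, where $\Delta$ is the minimum of $|D-a/q|+qr$ over fractions $a/q$ with $q\le p/2$. For large $p$ and most duty ratios, this order is $p+r^{-2/3}$, so a ripple of $p^{-2}$ costs a noise gain of order $p^{4/3}$. The gain of phase-shifted PWM is obtained within absolute constants for all $p$ and $D$. Without the stray current, the lower bounds hold over an explicit finite horizon. Finally, for $D$ bounded away from 0 and 1, reassigning the pulses among the cells over several periods reduces the gain to $O(p)$ without changing the nominal output waveform.

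## 1. INTRODUCTION

Multi-cell converters share a high voltage among $p$ commutation cells by means of flying capacitors (Meynard and Foch, 1992). Under phase-shifted pulse-width modulation (PWM), both the height and the duration of the output steps are divided by $p$. The current ripple therefore falls as $p^{-2}$, which is a principal reason for using many cells. This benefit requires balanced capacitors, and measuring each of them is expensive.

Several observers that use only the load current have been proposed, including super-twisting and adaptive observers (Bejarano et al., 2010) and finite-time observers (Defoort et al., 2011). Liu et al. (2013) used the $Z(T_N)$-observability of Kang et al. (2009) to design an adaptive-gain second-order sliding mode observer. They examined its sensitivity to noise by simulating three cells under PWM. They also noted that the design extends to any number of cells at a linear computational cost. This raises the question of how accurate that extension, or any other observer, can be.

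It is known that phase-shifted PWM has singular duty ratios. At $D=m/p$, natural balancing and observability are lost when $m$ and $p$ have a common factor (Wilkinson et al., 2006; Xia et al., 2023). A similar criterion governs modular converters (Xiang et al., 2020). Balancing dynamics have been computed for particular numbers of levels (Reznikov and Ruderman, 2010), and carrier swapping has been introduced to remove singularities (Thielemans et al., 2012; Kampitsis et al., 2022). For general linear systems, the minimax error under bounded noise is described by optimal recovery (Micchelli and Rivlin, 1977); see Baranowski (2026) for a recent treatment. To the author's knowledge, these works give neither the growth of the minimax error with $p$ nor a bound valid for all carrier phases.

In this paper, both are obtained for PWM with a constant duty ratio, fixed phases and one pulse per cell and period. The main result is that small ripple by itself forces a large noise gain, unless the duty ratio is exceptional. The bound applies to every observer and to every spacing and ordering of the carriers. It is attained within an absolute factor for ripple budgets $r\ge p^{-2}$ and $1/p\le D\le 1-1/p$. The common-factor criterion is recovered as the case of infinite gain. The error bounds are permanent when a stray current as large as the sensor noise is admitted. Otherwise they hold over a finite horizon, which is at least proportional to $p$ for phase-shifted PWM.

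Section 2 describes the model. Section 3 relates the minimax error to a noise gain and proves the lower bound. Section 4 constructs patterns that attain it. Section 5 compares several duty ratios and shows that the restriction to fixed phases cannot be dropped.

## 2. MODEL OF THE CONVERTER AND OF THE MODULATION

Time is measured in PWM periods. Let $S_j\in\{0,1\}$ be the state of cell $j$, and let $u_j=S_{j+1}-S_j$ for $1\le j\le p-1$, where $p\ge2$. The converter is described by

$$
L\dot I=-RI+ES_p-u^TV+Lf,\qquad c_j\dot V_j=u_j\,(I+\iota),\qquad y=I+\nu. \tag{1}
$$

Here $I$ is the load current, $V\in\mathbb R^{p-1}$ contains the capacitor voltages, and $y$ is the measurement. The parameters $E$, $R>0$, $L>0$ and $c_j\ge c>0$ are known, as are the switching signals. The signal $f$ is a load perturbation, $\nu$ is sensor noise, and $\iota$ is a stray current that leaves the output node without passing through the sensor. For $\iota=\nu=0$, this is the model of Liu et al. (2013), with the perturbation treated as an external signal.

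**Assumption 1.** The initial state is arbitrary, and $|\nu|\le N$, $|\iota|\le N$ and $|\dot f|\le\chi$, where $N>0$ and $\chi\ge0$.

**Assumption 2.** There are a duty ratio $D\in(0,1)$ and phases $\tau_1,\dots,\tau_p$ such that $S_j(t)=1$ exactly when $t-\tau_j\in[0,D)$ modulo 1.

A choice of phases is called a *pattern*. Phase-shifted PWM is the pattern $\tau_j=j/p$.

For a voltage deviation $v\in\mathbb R^{p-1}$, put $v_0=v_p=0$ and $w_j=v_j-v_{j-1}$. As $v$ varies, $w$ runs through all vectors of $\mathbb R^p$ with zero sum. Let $g$ be the 1-periodic function of zero mean with $\dot g=\mathbf 1_{[0,D)}-D$ on $[0,1)$. Define

$$
\phi_v(t)=\sum_{j=1}^p w_j\,g(t-\tau_j),\qquad \Phi(t)=\frac1p\sum_{j=1}^p g(t-\tau_j). \tag{2}
$$

Summation by parts gives

$$
\dot\phi_v=\sum_{j=1}^p w_jS_j=-u^Tv. \tag{3}
$$

Thus $\phi_v$ is the volt-second signal produced by the deviation $v$, while $E\Phi$ is the volt-second ripple of the balanced converter.

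Throughout, $\operatorname{osc}$ denotes the maximum minus the minimum, $|v|_\infty=\max_j|v_j|$, and $\|x\|$ is the distance from $x$ to the nearest integer. For $r\ge0$, let

$$
\Delta(r)=\min_{1\le q\le p/2}\left(\frac{\|qD\|}{q}+qr\right), \tag{4}
$$

where $q$ is an integer. The convention $1/0=\infty$ is used. Dirichlet's theorem is needed in the following form: for every real $Q\ge1$, some integer $1\le q\le Q$ satisfies $\|qD\|\le1/Q$.

## 3. NOISE GAIN ANALYSIS

**Definition 1.** The *ripple* of a pattern is $\varrho=\operatorname{osc}\Phi$. Its *noise gains* are

$$
\Gamma_j=\sup\{|v_j|:\operatorname{osc}\phi_v\le1\},\qquad \Gamma=\max_j\Gamma_j. \tag{5}
$$

In the usual inductive approximation, $E\varrho/L$ is the peak-to-peak current ripple. For phase-shifted PWM, let $\theta$ be the fractional part of $pD$. In each interval of length $1/p$ between turn-on instants, $\Phi$ rises with slope $(1-\theta)/p$ for a time $\theta/p$ and then falls back. This gives the classical value

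$$
\varrho=\theta(1-\theta)/p^2. \tag{6}
$$

**Definition 2.** An *observer* is any map from the record of $y$ on $[0,t]$ to an estimate $\hat V(t)$. The *minimax error* $\mathcal E(t)$ is the infimum, over all observers, of the supremum of $|V(t)-\hat V(t)|_\infty$ under Assumption 1.

The next result links the two definitions. It involves the constant

$$
\kappa=\max_t\sum_{j=1}^{p-1}\frac{|u_j(t)|}{c_j}\int_0^1|u_j(s)|\,ds .
$$

**Proposition 1.** *Consider the system (1) under Assumptions 1 and 2.*

*(a) For $t\ge1$, $\mathcal E(t)\le\big((4L+R+\kappa)N+L\chi\big)\Gamma$.*

*(b) For $t>0$, $\mathcal E(t)\ge LN\Gamma$.*

*(c) Even if $\iota=0$ and $f=0$ are known to hold, $\mathcal E(t)\ge N(L\Gamma-R)/2$ as long as $\kappa\lceil t\rceil\le R/2$.*

*Proof.* Call $(i,v)$ *hidden* if it solves (1) with $E=0$ and admissible $f$ and $\iota$, and if $|i|\le N$ on $[0,t]$. The standard argument of optimal recovery shows that $\mathcal E(t)$ is the supremum of $|v(t)|_\infty$ over hidden solutions. Indeed, an undisturbed trajectory plus or minus a hidden solution can produce the same output. Conversely, half the difference of two trajectories compatible with one output is hidden. The coordinatewise midpoint of the compatible voltages therefore attains the bound.

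(a) Let $(i,v)$ be hidden, and put $v^*=v(t)$. On $[t-1,t]$, equation (3) gives

$$
\dot\phi_{v^*}=L\frac{di}{dt}+h,\qquad h=Ri+u^T(v-v^*)-Lf .
$$

Here $|u^T(v-v^*)|\le2\kappa N$. Since $\dot\phi_{v^*}$ has zero mean, each of the two terms may be replaced by its deviation from its mean. The integrals of these deviations over any subinterval are at most $4LN$ and $\frac14\operatorname{osc}h$ in modulus. Hence $\operatorname{osc}\phi_{v^*}\le(4L+R+\kappa)N+L\chi$.

(b) Take $v^0$ with $\operatorname{osc}\phi_{v^0}\le LN/2$. Add a constant to $\phi_{v^0}$ to obtain $\phi$ with $|\phi|\le LN/4$. Let $L\dot z=-R(z+\phi/L)$ with $z(0)=0$, so that $|z|\le N/4$. Then $i^0=z+\phi/L$ satisfies

$$
L\frac{di^0}{dt}=-Ri^0-u^Tv^0,\qquad |i^0|\le N/2 .
$$

With $f=0$ and $\iota=-2i^0$, the pair $(2i^0,2v^0)$ is hidden. Taking the supremum over $v^0$ proves (b).

(c) Let $(i,v)$ start at $(i^0(0),v^0)$ with $f=\iota=0$, and put $M=\max_{[0,t]}|i|$. Both $|u^T(v-v^0)|$ and $|v-v^0|_\infty$ are at most $\kappa\lceil t\rceil M\le RM/2$. The current equation then gives $|i-i^0|\le M/2$, so $M\le N$. Thus $(i,v)$ is hidden and $|v(t)|_\infty\ge|v^0|_\infty-RN/2$. Taking the supremum over $v^0$ completes the proof. ∎

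**Remark 1.** Call a pattern *ordered* if $\tau_1<\dots<\tau_p<\tau_1+1$. At most two $u_j$ are then nonzero at any time, so $\kappa\le2/c$. For phase-shifted PWM, $\kappa\le4/(pc)$, and (c) applies while $\lceil t\rceil\le pRc/8$. For other carrier orders, $\kappa$ can grow with $p$ and (c) may be void. Some limit on $t$ is necessary in (c): if the undisturbed converter balances naturally, a copy of the model converges without any measurement.

It remains to estimate $\Gamma$. Let $\mathcal P$ be the space of continuous, piecewise linear, 1-periodic functions. For $\Psi\in\mathcal P$, let $[\Psi]$ be the sum of the moduli of the jumps of $\dot\Psi$ in one period, and let

$$
\langle\Psi\rangle=\frac1p\sum_{k=1}^p\Psi(\tau_k).
$$

Part (b) of the following lemma is an elementary case of a known truncation property (Savaré, 1996).

**Lemma 1.** *Every $\Psi\in\mathcal P$ satisfies*

*(a) $|\langle\Psi(\cdot+D)\rangle-\langle\Psi\rangle|\le\frac12\varrho\,[\Psi]$;*

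*(b) $[\Psi_+]\le[\Psi]$, where $\Psi_+=\max(\Psi,0)$.*

*Proof.* Integration by parts over a period gives

$$
\int g(t-\tau)\,d\dot\Psi(t)=\Psi(\tau)-\Psi(\tau+D). \tag{7}
$$

The average of the left side over the phases is $\int\Phi\,d\dot\Psi$. The measure $d\dot\Psi$ has mass zero and total variation $[\Psi]$, which proves (a).

By periodicity, $[\Psi]$ is twice the total size of the downward jumps of the slope. The slope of $\Psi_+$ can jump downward only where $\Psi>0$, and there the two functions coincide. This proves (b). ∎

**Theorem 1.** *Consider any pattern under Assumption 2, with ripple $\varrho$.*

*(a) Let $a/q$ be a reduced fraction with $\varepsilon=|D-a/q|\le q^{-2}$. For $1\le j\le p/(4q)$,*

$$
\Gamma_j\ge\frac{qj}{p\,(2\varepsilon+17q\varrho)}. \tag{8}
$$

*(b) If $\varrho\le r$ and $r\ge p^{-2}$, then*

$$
\Gamma\ge\max\left\{p,\ \frac1{272\,\Delta(r)}\right\}. \tag{9}
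$$

*Proof.* For (a), assume that $\Gamma_j$ is finite. The best linear estimator of $v_j$ will be encoded by a function $H$ that increases by a fixed amount, under translation by $D$, at most of the phases. Small ripple lets these increments accumulate over $2q$ translations. On the other hand, $q$ translations almost return to the starting point. The two facts are compatible only if $[H]$ is large.

*Step 1: the dual function.* The functions $\phi_v$ attain their extrema at commutation instants. The linear functional $\phi_v+\text{constant}\mapsto v_j$ is therefore well defined, and its norm is at most $2\Gamma_j$ for the maximum norm on these instants. By the Hahn–Banach theorem, it is represented by a finitely supported measure of mass zero and total variation $\Lambda\le2\Gamma_j$. Write this measure as $d\dot H$, with $H\in\mathcal P$ and $[H]=\Lambda$.

Put $Z(t)=H(t+D)-H(t)$. By (7),

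$$
\sum_{k\le j}w_k=v_j=-\sum_{k=1}^p w_kZ(\tau_k)
$$

for every $w$ with zero sum. Hence there is a constant $b$ such that

$$
Z(\tau_k)=b-1\quad(k\le j),\qquad Z(\tau_k)=b\quad(k>j). \tag{10}
$$

Since $\langle Z\rangle=b-j/p$, Lemma 1(a) yields

$$
j/p\le b+\varrho\Lambda/2. \tag{11}
$$

*Step 2: sums along the rotation.* Let $\beta_l=\min(l,2q-l)/q$ for $0\le l\le2q$, so that $\sum_l\beta_l=q$. Define

$$
P_n(t)=\sum_{l=1}^n\beta_l\,\big(Z(t+lD)-b\big),\qquad 0\le n\le2q .
$$

Summation by parts gives

$$
P_n(t)=\beta_nH\big(t+(n+1)D\big)-\sum_{l=1}^n(\beta_l-\beta_{l-1})H(t+lD)-b\sum_{l=1}^n\beta_l .
$$

The moduli of the coefficients of $H$ add up to at most 2, so

$$
[P_n]\le2\Lambda. \tag{12}
$$

For $n=2q$, the same identity reads

$$
P_{2q}(t)=\frac1q\sum_{l=1}^qK(t+lD)-qb,\qquad K(t)=H(t+qD-a)-H(t).
$$

The function $K$ has zero mean, and $\int_0^1|\dot K|\le|qD-a|\,[H]=q\varepsilon\Lambda$.

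The Denjoy–Koksma argument (Herman, 1979) now applies. The numbers $la/q$ with $1\le l\le q$ run through all multiples of $1/q$ modulo 1. The differences $lD-la/q$ have a common sign and modulus at most $1/q$. The points $t+lD$ can therefore be assigned, one each, to $q$ closed arcs of length $1/q$ that tile the circle. Comparing each value of $K$ with the mean of $K$ on its arc gives

$$
\left|\frac1q\sum_{l=1}^qK(t+lD)\right|\le\frac1q\int_0^1|\dot K|\le\varepsilon\Lambda .
$$

Consequently,

$$
P_{2q}\le-s\quad\text{everywhere, where } s=qb-\varepsilon\Lambda. \tag{13}
$$

*Step 3: use of the ripple.* It is claimed that

$$
s\le8q\varrho\Lambda. \tag{14}
$$

This is clear if $s\le0$. Otherwise, define

$$
\psi(x)=\frac{(x+s)_+-x_+}{s},\qquad J_n=\big\langle\psi\big(P_n(\cdot-nD)\big)\big\rangle .
$$

The function $\psi$ takes values in $[0,1]$, equals 1 at $x=0$ and vanishes for $x\le-s$. Thus $J_0=1$, and $J_{2q}=0$ by (13).

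Fix $1\le n\le 2q$, and let $\Psi=\psi(P_{n-1}(\cdot-nD))$. Lemma 1(b) and (12) give $[\Psi]\le4\Lambda/s$. By (10), $P_n(\tau_k-nD)=P_{n-1}(\tau_k-nD)$ for every $k>j$. Hence $J_n\ge\langle\Psi\rangle-j/p$. Moreover, $J_{n-1}=\langle\Psi(\cdot+D)\rangle$. Lemma 1(a) therefore gives

$$
J_n\ge J_{n-1}-\frac jp-\frac{2\varrho\Lambda}{s}.
$$

Summing over $n$ and using $qj/p\le1/4$ yields $1\le\frac12+4q\varrho\Lambda/s$, which is (14).

Combining (11), (13) and (14),

$$
\frac{qj}{p}\le\Big(\varepsilon+\frac{17}2q\varrho\Big)\Lambda\le(2\varepsilon+17q\varrho)\,\Gamma_j .
$$

This proves (a).

*Step 4: proof of (b).* Two of the phases are within $1/p$ of each other modulo 1. Let $w$ equal $1$ and $-1$ at these two cells and zero elsewhere. Then $|v|_\infty=1$ and $\operatorname{osc}\phi_v\le1/p$. Hence $\Gamma\ge p$ for every pattern.

Let $q$ attain the minimum in (4), and write $\varepsilon=\|qD\|/q=|D-a/q|$. If $q>p/8$, then $\Delta(r)\ge1/(8p)$, and (9) follows from $\Gamma\ge p$.

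Otherwise, Dirichlet's theorem gives a reduced fraction $a'/q'$ with $q'\le2q\le p/4$ and

$$
\varepsilon'=|D-a'/q'|\le\frac1{2qq'}\le\frac1{q'^2}.
$$

Either $a'/q'=a/q$, or $\varepsilon\ge1/(qq')-\varepsilon'$. In both cases $\varepsilon'\le\varepsilon$. Apply (a) to $a'/q'$ with $j=\lfloor p/(4q')\rfloor$, for which $q'j/p\ge1/8$. The result is $\Gamma\ge1/(16\varepsilon+272qr)$, which implies (9). ∎

## 4. DESIGN OF ORDER-OPTIMAL PATTERNS

In this section, Theorem 1 is shown to be sharp up to a constant factor. Only ordered patterns are needed.

For such a pattern, let $U$ be the 1-periodic step function equal to $v_j$ on $[\tau_j,\tau_{j+1})$, where $\tau_{p+1}=\tau_1+1$. Let $\bar U$ be its mean, and let $W$ be a primitive of $U-\bar U$. Then

$$
\phi_v(t)=W(t)-W(t-D), \tag{15}
$$

because both sides are periodic, have zero mean and have the same jumps of slope. Since $U$ takes the value $v_p=0$,

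$$
|v|_\infty\le2\max|U-\bar U|. \tag{16}
$$

Two further facts will be used repeatedly. If $\operatorname{osc}\phi_v\le1$, then $|\dot\phi_v|\le1/\ell$ on every commutation-free interval of length $\ell$. Also, $\dot\phi_v$ jumps by $w_j$ when cell $j$ turns on and no other cell commutes.

**Lemma 2.** *Consider an ordered pattern, a number $r>0$ and a vector $v$ with $\operatorname{osc}\phi_v\le1$. Suppose that, for some $A,B\ge0$,*

$$
|U(t)-U(t')|\le A+B|t-t'|/r\quad\text{for all }t,t'. \tag{17}
$$

*Then, with $\Delta=\Delta(r)$,*

$$
|v|_\infty\le2A+\frac4\Delta+2B\max\Big\{\frac1\Delta,\frac1{pr}\Big\}.
$$

*Proof.* Put $Q=\min\{\Delta/(2r),\,p/2\}$. If $Q<1$, then $\Delta<2r$. Averaging (17) over $|t'-t|\le1/2$ then gives $|U(t)-\bar U|\le A+B/\Delta$.

If $Q\ge1$, choose $q\le Q$ with $\|qD\|\le1/Q$. By (4),

$$
\|qD\|/q\ge\Delta-qr\ge\Delta/2 .
$$

Since $|\phi_v|\le1$, equation (15) gives $|W(t+qD)-W(t)|\le q$ for every $t$. The mean of $U-\bar U$ over $[t,t+\|qD\|]$ is therefore at most $q/\|qD\|\le2/\Delta$ in modulus. By (17), it differs from $U(t)-\bar U$ by at most $A+B/(2rQ)$.

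In both cases, the conclusion follows from (16). ∎

**Theorem 2.** *For every $p\ge2$ and $D\in(0,1)$, phase-shifted PWM satisfies*

$$
\frac1{\pi^2\Delta(\varrho)}\le\Gamma\le\frac{28}{\Delta(\varrho)},
$$

*where $\varrho$ is given by (6).*

*Proof.* Write $\Delta=\Delta(\varrho)$.

*Lower bound.* Let $q$ attain the minimum in (4). Let $W$ be the piecewise linear interpolant of

$$
F(t)=\sin\Big(2\pi q\Big(t-\frac1{2p}\Big)\Big)
$$

at the multiples of $1/p$. The step function $U=\dot W-\dot W(0^+)$ defines a vector $v$ with

$$
|v|_\infty\ge|\bar U|=2p\sin(\pi q/p)\ge4q .
$$

At a commutation instant $t$, one of the points $t$ and $t-D$ is an interpolation node. The other lies at distances $\theta/p$ and $(1-\theta)/p$ from the adjacent nodes, so there $|W-F|\le\frac12\varrho(2\pi q)^2$. By (15),

$$
|\phi_v|\le2\pi\|qD\|+2\pi^2q^2\varrho
$$

at all commutation instants, and hence everywhere. Thus $\operatorname{osc}\phi_v\le4\pi^2q\Delta$, which gives the lower bound.

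*Upper bound.* Assume that $\Delta>0$ and $\operatorname{osc}\phi_v\le1$.

Suppose first that $\Delta\le6p\varrho$. Each turn-on instant lies between commutation-free intervals of lengths $(1-\theta)/p$ and $\theta/p$. Hence

$$
|w_j|\le\frac p\theta+\frac p{1-\theta}=\frac1{p\varrho}.
$$

Condition (17) holds with $r=\varrho$, $A=1/(p\varrho)\le6/\Delta$ and $B=1$. Lemma 2 gives $|v|_\infty\le28/\Delta$.

Suppose now that $\Delta>6p\varrho$. Let $m$ be an integer nearest to $pD$. Then $\sigma=|D-m/p|\le2p\varrho<\Delta/3$. There is an integer $1\le q\le p/2$ with $qm\equiv0$ or $\pm1$ modulo $p$. It satisfies

$$
\frac{\|qm/p\|}{q}\ge\Delta-\frac{p\varrho}2-\sigma\ge\frac7{12}\Delta .
$$

Therefore $qm\equiv\pm1$ and $1/(pq)\ge7\Delta/12$.

Let $M=\max|U-\bar U|$. By (15), $|W(t)-W(t-m/p)|\le1+\sigma M$. Adding $q$ such inequalities gives $|W(t+1/p)-W(t)|\le q(1+\sigma M)$. On a step where $|U-\bar U|=M$, this becomes $M/p\le q(1+\sigma M)$. Hence $M\le4/\Delta$, and (16) gives $|v|_\infty\le8/\Delta$. ∎

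**Remark 2.** The quantity $\Delta(\varrho)$ vanishes exactly when $D=m/p$ with $\gcd(m,p)>1$. Theorem 2 thus contains the known criterion and measures the loss of accuracy at every other duty ratio.

Let $\Gamma^*(r)$ denote the infimum of $\Gamma$ over all patterns with ripple at most $r$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $p\ge2$, $1/p\le D\le1-1/p$ and $r\ge p^{-2}$,*

$$
\frac1{273}\Big(p+\frac1{\Delta(r)}\Big)\le\Gamma^*(r)\le C\Big(p+\frac1{\Delta(r)}\Big). \tag{18}
$$

*The upper bound is achieved by an ordered pattern.*

*Proof.* The lower bound follows from (9).

For the upper bound, note that $\Delta(\|D\|^2)\ge\|D\|/2\ge1/(2p)$. Indeed, $\|qD\|/q=\|D\|$ if $q\le1/(2\|D\|)$, and $q\|D\|^2\ge\|D\|/2$ otherwise. The result for $r=\|D\|^2$ therefore gives a gain of at most $3Cp$, which also serves for all larger $r$.

It may thus be assumed that $p^{-2}\le r\le\|D\|^2\le1/4$. By Lemma 2, it suffices to construct an ordered pattern of ripple at most $r$ for which $\operatorname{osc}\phi_v\le1$ implies (17) with $A=O(p)$ and $B=O(1)$.

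*Case 1: $r\ge(48/p)^2$.* The cells will be switched in short bursts.

There is an integer $n$ with $\sqrt{2/r}\le n\le3/\sqrt r$ and $\|nD\|\ge1/4$. To see this, note that the range of $n$ has length at least $2+1/(2\|D\|)$. As $n$ crosses it, $nD$ travels at least half a turn in steps of size $\|D\|\le1/2$. It cannot remain in the arc $(-1/4,1/4)$. In the present case, $n\le p/16$.

Let $j_k$ be an integer nearest to $kp/n$, for $0\le k\le n$. Group $k$ consists of the cells $j_{k-1}<j\le j_k$. For these cells, put

$$
\gamma_k=\frac{j_{k-1}+j_k+1}{2p},\qquad \tau_j=\gamma_k+\frac1{16}\Big(\frac jp-\gamma_k\Big).
$$

To bound the ripple, give each phase the mass $1/p$. Compare group $k$ with Lebesgue measure on

$$
\big[(j_{k-1}+\tfrac12)/p,\ (j_k+\tfrac12)/p\big].
$$

These intervals tile a period, and their lengths are at most $h=17/(16n)$. The two measures have the same mass and the same barycenter $\gamma_k$. Their integrals of $g(t-\cdot)$ therefore agree unless the interval contains a corner of this function in its interior. That happens for at most two groups. For each of them, comparison with a point mass at $\gamma_k$ bounds the difference by $h^2/4+h^2/32\le h^2/3$, since $|\dot g|\le1$. As $g$ has zero mean,

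$$
\varrho\le4h^2/3\le2/n^2\le r .
$$

Next, the phases of group $k$ lie within $1/(16n)$ of

$$
x_k=\frac{k-1/2}{n}+\frac1{2p}.
$$

In particular, the pattern is ordered. Each turn-off instant lies within $1/(16n)$ of some $x_k+D$. Because $\|nD\|\ge1/4$, no turn-off occurs during a burst of turn-ons. Moreover, each such burst is preceded and followed by a commutation-free interval of length at least $1/(8n)$. Inside a burst, the commutations are $1/(16p)$ apart.

Thus $|\dot\phi_v|\le8n$ just before and after a burst, and $|\dot\phi_v|\le16p$ inside it. It follows that

$$
|v_{j_k}-v_{j_{k-1}}|\le16n,\qquad |v_j-v_{j_{k-1}}|\le17p\quad(j_{k-1}\le j\le j_k).
$$

On $|t-x_k|\le1/(2n)$, the function $U$ takes only these values $v_j$. Hence

$$
|U(t)-U(t')|\le34p+16n\,(n|t-t'|+1)\le35p+144\,|t-t'|/r .
$$

*Case 2: $r<(48/p)^2$.* A small perturbation of phase-shifted PWM is sufficient. Put $\delta=1/64$ and

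$$
\tau_j=(j+2\delta\xi_j)/p .
$$

If $\|pD\|\ge\delta$, take $\xi=0$.

Otherwise, let $m$ be the integer nearest to $pD$, so that $1\le m\le p-1$. With indices modulo $p$, take $\xi_j=\zeta_j-\zeta_{j-1}$, where the $\zeta_j\in\{0,\dots,4\}$ are chosen so that $\xi_j\ne\xi_{j-m}$ for all $j$. Such a choice exists. Each $\xi_j-\xi_{j-m}$ is a nonzero linear form in $\zeta$, and each variable occurs in at most four forms. Fixing the variables one at a time, each form excludes at most one value of its last variable.

The $\xi_j$ add up to zero, and their sum over any cyclic interval of indices is at most 4 in modulus. For fixed $t$,

$$
g(t-\tau_j)-g(t-j/p)=-\frac{2\delta\xi_j}{p}\,\dot g(t-j/p),
$$

except for at most two indices, where the error is at most $8\delta/p$. Since $\dot g+D$ is the indicator of an arc, the right sides add up to at most $8\delta/p$ in modulus. The perturbation therefore changes $\Phi$ by at most $24\delta/p^2$. By (6),

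$$
\varrho\le(1/4+48\delta)/p^2=p^{-2}\le r .
$$

The pattern is ordered, and every turn-on instant is at distance at least $\delta/p$ from every other commutation. Hence $|w_j|\le128p$ and

$$
|U(t)-U(t')|\le128p+128p^2|t-t'| .
$$

Since $p^2<48^2/r$, this has the required form. ∎

**Remark 3.** Fix $R$, $L$, $c$ and $\chi/N$. Under the hypotheses of Theorem 3, Proposition 1 and Remark 1 show that the least error at any time $t\ge1$, over all observers and all patterns of ripple at most $r$, has the order $N(p+1/\Delta(r))$. The bursts of Case 1 apply the idea of quasi-two-level modulation (see Aguilar Croston et al., 2024) to groups of cells.

## 5. EXAMPLES AND COMPARISON

Table 1 compares the optimal pattern with phase-shifted PWM. A number $D$ is *badly approximable* if $\|qD\|\ge c_D/q$ for some $c_D>0$ and all $q\ge1$. An example is $(\sqrt5-1)/2$.

**Table 1.** Orders of the noise gain for $p^{-2}\le r\le1$.

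| Duty ratio | $\Gamma^*(r)$ | $\Gamma$ for phase-shifted PWM |
|---|---|---|
| All $D$ outside a set of measure at most $\alpha$ | $p+r^{-2/3}$ | $p^{4/3}$ |
| Fixed and badly approximable | $p+r^{-2/3}$ | $p^{4/3}$ if $\Vert pD\Vert\ge1/4$ |
| Fixed reduced fraction $a/b$ | $p+r^{-1}$ | $\infty$ if $b$ divides $p$, otherwise $p^2$ |
| $D=\frac12+\frac1{4p}$ | $p$ | $p$ |

**Proposition 2.** *For every $\alpha>0$, the entries of Table 1 are correct within constant factors for all sufficiently large $p$. The constants and the threshold on $p$ depend only on $\alpha$ in the first row and only on $D$ in the next two. They are absolute in the last row. The exceptional set may depend on $p$ and $r$.*

*Proof.* For phase-shifted PWM, (6) implies

$$
\tfrac12\|pD\|\,\Delta(p^{-2})\le\Delta(\varrho)\le\Delta(p^{-2}).
$$

By Theorems 2 and 3, it therefore suffices to estimate $\Delta(r)$.

*First row.* Let $2\le s\le p^{1/3}$. If $\Delta(r)<r^{2/3}/s$, then $\|qD\|<qr^{2/3}/s$ for some $q<r^{-1/3}/s$. These duty ratios have total measure at most $2/s^3$.

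If $\Delta(r)>sr^{2/3}$, apply Dirichlet's theorem with $Q=sr^{-1/3}/2\in[1,p/2]$. The resulting $q$ satisfies $\|qD\|\le1/Q$ and $\|qD\|/q>sr^{2/3}/2$. Hence $q<2/(Qsr^{2/3})$. Each such $q$ accounts for a set of measure at most $2/Q$, and the total is at most $16/s^3$.

Choose $s$ with $18/s^3\le\alpha/4$. Discard also the duty ratios with $\|pD\|<\alpha/4$ or $\|D\|<1/p$. For large $p$, the discarded measure is at most $\alpha$.

*Second row.* Here $\Delta(r)\ge\min_q(c_Dq^{-2}+qr)\ge\min(c_D,1)\,r^{2/3}$. Dirichlet's theorem with $Q=r^{-1/3}$ gives $c_DQ\le q\le Q$. Thus $\Delta(r)\le(1+1/c_D)\,r^{2/3}$ for $p\ge8$.

*Third row.* For $p\ge2b$, $r\le\Delta(r)\le br$. If $b$ does not divide $p$, then $\|pD\|\ge1/b$. Otherwise, Remark 2 applies.

*Last row.* The ratio $\|qD\|/q$ equals $1/(4p)$ for even $q\le p/2$ and is larger for odd $q\le p/2$. Hence $\Delta\ge1/(4p)$, while $\Gamma\ge p$ for every pattern. ∎

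For most duty ratios, a gain of order $p$ therefore requires a ripple of order at least $p^{-3/2}$. The last result shows that this cost disappears when the same pulses are shared differently among the cells. For any periodic switching signal in which all cells have the same mean duty ratio, (3) defines a periodic $\phi_v$ up to a constant, so (5) still defines $\Gamma$.

**Proposition 3.** *Let $0<d\le1/2$, $d\le D\le1-d$ and $p\ge2/d$. The pulses of phase-shifted PWM can be reassigned among the cells, with a period of at most $24/d$, so that $\Gamma\le600\,p/d^2$. The signal $\sum_jS_j$, the mean duty ratios and the mean switching frequencies are unchanged.*

*Proof.* The pulses that start at $n+j/p$, for $1\le j\le p$, form round $n$. In an *ordinary* round, pulse $j$ goes to cell $j$.

Put $h=\lfloor dp/2\rfloor$. Consider the blocks $\{s+1,\dots,s+2h\}$, where $s$ is a multiple of $h$ in $[0,p-2h]$ or $s=p-2h$. There are at most $p/h\le4/d$ blocks.

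Each block is given two *special* rounds, in which only its own pulses are permuted. Relative to $s$, they go to the cells in the order $2h,2h-1,\dots,1$ in the first, and in the order $1,2h,2,2h-1,\dots$ in the second. Each special round is preceded by two ordinary rounds, and the whole sequence is repeated. A cell's pulse moves by less than $d\le1-D$, so its pulses remain disjoint. This proves all the assertions except the bound on $\Gamma$.

Let $\operatorname{osc}\phi_v\le1$, and consider a special round with order $\pi$. For $1\le l<2h$, exactly the first $l$ pulses of the block are active between the starts of its pulses $l$ and $l+1$. On this interval of length $1/p$,

$$
\dot\phi_v(t)-\dot\phi_v(t-1)=\sum_{k=1}^l\big(w_{s+\pi(k)}-w_{s+k}\big).
$$

Integration shows that the sum is at most $2p$ in modulus. It vanishes for $l=0$ and $l=2h$.

Subtract from $l\mapsto v_{s+l}$ its chord on $[0,2h]$, and call the result $z_l$. The two orders give

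$$
|z_l+z_{2h-l}|\le2p,\qquad |z_l-z_{2h-l}-z_{2l}|\le2p\qquad(0\le l\le h).
$$

Both $2|z_l|$ and $2|z_{2h-l}|$ are therefore at most $|z_{2l}|+4p$. As in the doubling argument of Hyers (1941), taking the maximum yields $\max_l|z_l|\le4p$.

The chords of consecutive blocks differ by at most $8p$ at two points at distance $h$. Extended to $[0,p]$, they differ by at most $8p+16p^2/h\le72p/d$. Hence $v$ is within $300p/d^2$ of a single affine function. Since $v_0=v_p=0$, the bound follows. ∎

## 6. CONCLUSIONS

In this paper, a limit was established for all observers of the capacitor voltages of a multi-cell converter that use only the load current. It concerns PWM with a constant duty ratio and fixed phases, under bounded sensor noise and stray current. For large $p$, most duty ratios and a ripple budget $r\ge p^{-2}$, the optimal noise gain has the order $p+r^{-2/3}$. Within this setting, no gain adaptation or sliding mode correction can improve on the order $p^{4/3}$ at the ripple of phase-shifted PWM. An improvement must come from the modulation, either by accepting more ripple or by varying the assignment of the pulses. The constants were not optimized, and time-varying duty ratios were not considered.
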